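# Rational Fairness for Cohorts

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier is $\epsilon$-rationally fair, in the sense of Morgan and Pass, if a decision-maker who uses it can ignore an individual's group and lose at most a factor $e^\epsilon$ in expected utility, whatever the utility function. We ask what this guarantees when one decision concerns $n$ independent individuals.

With two groups or two classes, the errors add exactly. In general they do not. For small $\epsilon$, the worst-case error on $n\ge2$ individuals is $n\epsilon+\Theta(n\epsilon^2)$. For every fixed $n\geq 2$ and all $\epsilon$, it is $\Theta(e^\epsilon-1)$. Thus a second individual can increase the incentive to discriminate exponentially, and no more than that, however many groups and classes there are. The lower bounds hold even for classifiers with exactly equalized odds.

## 1 Introduction

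Many decisions informed by risk scores concern several people at once. An employer assembles a team, a lender approves a portfolio, and a court allocates a few places in a treatment program. The classifier scores each person separately, and its fairness is usually assessed one person at a time. The value of the decision, however, may depend on all of them jointly.

We study this situation in the model of Morgan and Pass [MP]. An individual has a **group**, such as race, and a hidden **class**, such as whether they will repay a loan. A classifier $\mathcal C$ produces an **outcome**. A decision-maker (DM) sees the group and the outcome, takes an action, and receives a nonnegative utility determined by the action and the class.

**Fairness for one individual.** The classifier satisfies *$\epsilon$-fair treatment* if, within each class, the probability of every outcome varies across groups by at most a factor $e^\epsilon$. The case $\epsilon=0$ is equalized odds [HPS]. It satisfies *$\epsilon$-rational fairness* if every DM has a randomized strategy that ignores the group and is within a factor $e^\epsilon$ of optimal, conditioned on each group and outcome. Morgan and Pass show that the two requirements conflict except in special contexts. Some error must therefore be tolerated, and it matters how that error accumulates.

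**Fairness for a cohort.** Draw $n$ individuals independently and classify each separately. The DM takes one action, whose utility may depend on all $n$ classes. Let $\mathrm{err}_n(\mathcal C)$ be the least rational fairness error of this process.

Errors in fair treatment simply add over the cohort, as in differential privacy. For rational fairness the answer is less clear, because the DM's problem need not split into one problem per person. It is not evident that $\mathrm{err}_2$ is bounded by any function of $\mathrm{err}_1$.

### 1.1 Our Main Theorem

**Two groups or two classes (warm-up).** Let $\Delta$ be the largest log odds ratio between two groups and two classes, conditioned on an outcome.

**Theorem 1.** *If there are only two groups, or only two classes, then for every $n\ge1$,*
$$\mathrm{err}_n(\mathcal C)=n\ln\bigl(1+\tanh(\Delta/4)\bigr).$$

For example, take the recidivism rates of 56% and 42% quoted in [MP]. Consider any classifier with 0-fair treatment that has an outcome shared by both classes. Its $\Delta$ is the log odds ratio of the base rates, so the worst-case gain from discriminating is a factor of about $1.14^n$.

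**The general case.** Define
$$\rho_n(\epsilon)=\sup\{\mathrm{err}_n(\mathcal C):\mathrm{err}_1(\mathcal C)\le\epsilon\},$$
where the supremum ranges over all contexts and classifiers. This is the best guarantee for cohorts that follows from the guarantee for individuals.

**Theorem 2 (Composition).** *There is an absolute constant $c_0$ such that, for all $n\ge2$:*

1. *If $0<\epsilon\le 1/2$, then*
$$n\epsilon+\tfrac1{11}n\epsilon^2\le\rho_n(\epsilon)\le n\epsilon+5n\epsilon^2 .$$
2. *For every $\epsilon>0$,*
$$\lfloor n/2\rfloor(e^\epsilon-1)\le\rho_n(\epsilon)\le c_0\,(n^4\ln n)\,(e^\epsilon-1).$$

*Both lower bounds hold for classifiers that satisfy 0-fair treatment and report the true class with probability arbitrarily close to one.*

Errors are logarithms of gains. Part (2) therefore says that if discriminating gains at most a factor $t\geq 2$ for one person, then the largest possible gain for two is $e^{\Theta(t)}$. In our construction, a factor just above 10 becomes a factor above 20,000. Such examples necessarily have many groups and many classes.

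For every fixed $\epsilon<\ln2$, our upper bound is linear in $n$ (Proposition 2). For $\epsilon\ge\ln2$, we do not determine whether the growth in $n$ is linear.

Appendix A treats utilities that are sums of nonnegative individual terms, as in hiring under a quota. For these, the error converges as $n\to\infty$, and its limit is exactly the classifier's predictive parity error.

### 1.2 Related Work

The closest work is [MP], which builds on the impossibility results of [KMR, Ch]. It does not discuss cohorts, but a composition bound can be extracted from it. Given finite fair treatment error, its Claim 2 converts rational fairness to predictive parity. Predictive parity errors add, and its Claim 1 converts back. This gives about $8n\epsilon$ for small $\epsilon$, and nothing for $\epsilon\ge\ln 2$.

Dwork and Ilvento [DI] study composition for individual fairness and parity conditions. Zhu and Ryzhov [ZR] show that competition in a large applicant pool can magnify small disparities. These works concern disparities in decisions, whereas we bound a DM's incentive to use groups.

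Our proofs use a matrix parameter $R$ that is known under other names. It is the *total sensitivity* of Langberg and Schulman [LS], maximized over distributions. It is also the lower bound $B_4'$ on positive semidefinite rank of Lee, Wei and de Wolf [LWW]. Our Lemma 1 connects it to rational fairness by combining minimax with the argument of the "miracle theorem" in quantitative information flow [ACPS]. In these terms, we show that the worst-case total sensitivity of a product of two function families, each of total sensitivity at most $t\ge2$, is $e^{\Theta(t)}$. We know of no earlier upper bound depending on $t$ alone.

Several other ingredients have precedents. The expression $\tanh(\Delta/4)$ is Birkhoff's contraction coefficient [Bi], and Claim 1 below is a variant of the Risky/Safe game of [MP]. Lemma 2 has a symmetric counterpart in the theory of maximum diversity [LM]. The positivity argument for Theorem 1 is like Jelinek's for expurgated exponents [Je]. Triangular submatrices with geometric weights are used for sparsification lower bounds by Brakensiek and Guruswami [BG].

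### 1.3 Proof Outline

**From games to matrices.** Each outcome determines a matrix $P$ of class probabilities, with one row per group. The largest gain from discriminating is $R(P)$, and cohorts correspond to tensor products.

**The lower bounds.** Take a matrix with ones on and above the diagonal and $b<1$ below it. Its gain is at most $\ln(1/b)/(1-b)$. Its tensor square contains a matrix with ones on the diagonal and $b$ everywhere else, whose gain approaches $1/b$.

**The upper bounds.** A large gain for a product yields many entries with large pairwise odds ratios. For small errors, it suffices to average their logarithms one coordinate at a time. For large errors, we show that some factor contains a triangular pattern like the one in the lower bound.

For patterns of zeros, such a statement would follow from the Erdős–Szekeres argument for Ramsey's theorem [ES]: choose a pivot, keep the indices that relate to it in the same way, and repeat. For real entries, the meaning of "small" depends on how rows and columns are scaled, and the scaling must change as indices are discarded. This can invalidate earlier pivots. We choose scalings so that every change is paid for by a decrease in a potential, and then retain only pivots at which the decrease was small.

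## 2 Preliminaries and Definitions

### 2.1 Contexts and Cohorts

A **context** consists of a finitely supported distribution on individuals, together with maps giving each individual a group, a class and observable features. A **classifier** is a randomized map from features to a finite set of outcomes. The **posterior matrix** of an outcome $o$ is
$$P_o(x,y)=\Pr[\text{class }y\mid\text{group }x,\ \text{outcome }o].$$
It has a row for each group that receives $o$ with positive probability.

In a cohort, both the individuals and the classifier's coins are independent. A **decision problem** is a finite set of actions and a utility $u(y_1,\dots,y_n,a)\in[0,1]$. The DM's **type** is the list of groups and outcomes. A strategy assigns a distribution on actions to each type. It is **fair** if it depends only on the outcomes.

**Definition 1.** The error $\mathrm{err}_n(\mathcal C)$ is the infimum of those $\epsilon$ for which every decision problem has a fair strategy that obtains, conditioned on each type of positive probability, at least $e^{-\epsilon}$ times the optimal expected utility for that type.

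This is the definition of [MP], applied to the product context.

### 2.2 Matrix Notation

For a nonzero nonnegative matrix $P$ and nonnegative row weights $w$, put
$$\nu_x(w)=\max_y\frac{w_xP(x,y)}{\sum_{x'}w_{x'}P(x',y)},\qquad R(P)=\sup_w\sum_x\nu_x(w),$$
with $0/0=0$. The following facts are immediate.

- Repeating rows or columns, or multiplying them by positive constants, does not change $R$.
- Deleting rows or columns cannot increase $R$.
- $R(P\otimes Q)\ge R(P)R(Q)$, by taking product weights.

We discard zero rows and columns. For positions $\omega=(x,y)$ and $\omega'=(x',y')$ of positive entries, their log odds ratio is
$$\kappa(\omega,\omega')=\ln\frac{P(x,y)P(x',y')}{P(x,y')P(x',y)}\in(-\infty,\infty].$$
Let $\Delta(P)$ be its maximum. If $\Delta(P)<\infty$, all entries of $P$ are positive. In a tensor product, $\kappa=\sum_c\kappa_c$, where $\kappa_c$ is computed in factor $c$. The parameter in Theorem 1 is $\Delta=\max_o\Delta(P_o)$.

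## 3 Characterizing the Gain from Discrimination

Given $P$ and a utility $u\ge0$, write $U_x(a)=\sum_yP(x,y)u(y,a)$ and $U_x^*=\max_aU_x(a)$. Extend $U_x$ linearly to mixed actions.

**Lemma 1.** *$R(P)$ is the least $t$ such that every nonnegative utility with finitely many actions admits a mixed action $s$ satisfying $tU_x(s)\ge U_x^*$ for all $x$. Consequently,*
$$\mathrm{err}_n(\mathcal C)=\max_{o_1,\dots,o_n}\ln R(P_{o_1}\otimes\dots\otimes P_{o_n}).\tag{1}$$

*Proof.* Fix $u$. Rows with $U_x^*=0$ impose no condition. Let $\mu$ be a distribution on the other rows, and put $w_x=\mu_x/U_x^*$ on those rows and $w_x=0$ elsewhere. Let $B=\max_a\sum_xw_xU_x(a)$.

Since $w_xP(x,y)\le\nu_x\sum_{x'}w_{x'}P(x',y)$ for every $y$, we have $w_xU_x^*\le\nu_xB$. Summing gives $1\le R(P)B$. So for every $\mu$, some action satisfies $\sum_x\mu_xU_x(a)/U_x^*\ge1/R(P)$. The minimax theorem supplies the required mixed action.

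Conversely, fix $w\neq 0$. Take as actions the columns $a$ with $\sum_xw_xP(x,a)>0$, and set
$$u(y,a)=\frac{\delta\,\mathbf 1[y=a]}{\sum_xw_xP(x,a)},$$
with $\delta>0$ small enough that $u\le1$. Every mixed action has $\sum_xw_xU_x(s)=\delta$, whereas $\sum_xw_xU_x^*=\delta\sum_x\nu_x$. Hence $t\ge\sum_x\nu_x$.

Finally, a fair strategy can be chosen separately for each list of outcomes, and by independence the posterior matrix of that list is the tensor product. ∎

**Claim 1.** $R(P)\ge 2/(1+e^{-\Delta(P)/2})=1+\tanh(\Delta(P)/4)$.

*Proof.* Rescale a $2\times2$ submatrix attaining $\Delta(P)$ to have ones on the diagonal and $e^{-\Delta(P)/2}$ off it, and use equal weights. If $\Delta(P)=\infty$, both off-diagonal entries can be made arbitrarily small. ∎

All our upper bounds on products start from the next lemma.

**Lemma 2.** *If $0<V<R(P)$, there is a distribution $\pi$ on the positive entries of $P$ such that independent $\omega,\omega'\sim\pi$ satisfy $\mathbf E\,e^{-\kappa(\omega,\omega')/2}\le1/V$.*

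*Proof.* Choose $w$ with $V'=\sum_x\nu_x>V$, and consider only rows with $\nu_x>0$. Let column $y_x$ attain $\nu_x$, and put $\omega_x=(x,y_x)$. Define
$$W(x,x')=\frac{w_{x'}P(x',y_x)}{w_xP(x,y_x)}.$$
Then $\sum_{x'}W(x,x')\le1/\nu_x$ and $W(x,x')W(x',x)=e^{-\kappa(\omega_x,\omega_{x'})}$. By symmetrizing and applying the AM–GM inequality,
$$V'\ge\sum_{x,x'}\nu_x^2W(x,x')\ge\sum_{x,x'}\nu_x\nu_{x'}e^{-\kappa(\omega_x,\omega_{x'})/2}.$$
Take $\pi(\omega_x)=\nu_x/V'$. ∎

*Proof of Theorem 1.* Suppose that each of $P_1,\dots,P_n$ has at most two rows or at most two columns, and let $\theta_c=e^{-\Delta(P_c)/2}$. Let $\chi_c(\omega)=\pm1$ record which of those rows or columns the entry $\omega$ uses in factor $c$. Entries sharing a row or a column have log odds ratio zero, so
$$e^{-\kappa_c(\omega,\omega')/2}\ge\frac{1+\theta_c}2+\frac{1-\theta_c}2\chi_c(\omega)\chi_c(\omega')\ge0.$$
Multiply over $c$, expand, and average over independent $\omega,\omega'\sim\pi$. Each term is a nonnegative multiple of some $(\mathbf E\prod_{c\in I}\chi_c)^2$. Keeping only $I=\emptyset$ gives $\mathbf E e^{-\kappa/2}\ge\prod_c(1+\theta_c)/2$.

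By Lemma 2, $R(\bigotimes_cP_c)\le\prod_c2/(1+\theta_c)$. Claim 1 and product weights give the reverse inequality. Now apply (1). ∎

## 4 Proof of Theorem 2

### 4.1 The Lower Bounds

**Proposition 1.** *Given $\epsilon>0$, let $D>0$ solve $D/(1-e^{-D})=e^\epsilon$. Then*
$$\rho_n(\epsilon)\ge\lfloor n/2\rfloor D+(n\bmod2)\,\epsilon,$$
*even for classifiers with 0-fair treatment that report the true class with any prescribed probability less than one.*

*Proof.* Put $b=e^{-D}$. Let $T$ be the $N\times N$ matrix with $T(x,y)=1$ for $x\le y$ and $T(x,y)=b$ otherwise.

Take weights summing to one, and write $W_y=w_1+\dots+w_y$. Column $y$ has weighted sum $b+(1-b)W_y$. For row $x$, a column $y<x$ contributes at most $w_x$. Among the columns $y\ge x$, the best is $y=x$, which contributes at least $w_x$. Hence
$$\sum_x\nu_x=\sum_x\frac{w_x}{b+(1-b)W_x}\le\int_0^1\frac{dz}{b+(1-b)z}=e^\epsilon .$$
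Thus $R(T)\le e^\epsilon$. Uniform weights show that $R(T)\to e^\epsilon$ as $N\to\infty$.

In $T\otimes T$, keep the rows $(x,N+1-x)$ and the columns $(y,N+1-y)$. The resulting entry is $1$ if $x=y$ and $b$ otherwise. Uniform weights give
$$R(T\otimes T)\ge\frac N{1+(N-1)b}\longrightarrow e^D.$$

Now take $N$ equally likely groups whose base rates are proportional to the rows of $T$. Let the features reveal the class with the prescribed probability, independently of group and class, and otherwise equal $\bot$. The classifier that outputs the features satisfies 0-fair treatment. Its matrix $P_\bot$ is a rescaling of $T$. Every other posterior matrix has one nonzero column, and so has $R=1$.

Therefore $\mathrm{err}_1\le\epsilon$. Apply (1) to $(\bot,\dots,\bot)$, group the factors in pairs, and let $N\to\infty$. ∎

### 4.2 Small Errors

For $0\le\epsilon<\ln2$, put $\tau(\epsilon)=\operatorname{artanh}(e^\epsilon-1)$.

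**Proposition 2.** *If $R(P_c)\le e^\epsilon<2$ for all $c\in[n]$, then*
$$\ln R(P_1\otimes\dots\otimes P_n)\le n\bigl(\epsilon+2\tau(\epsilon)^2\bigr).$$

*Proof.* Write $\tau=\tau(\epsilon)$. Claim 1 gives $\Delta(P_c)\le4\tau$, so every factor is positive. For $V<R(\bigotimes_cP_c)$, Lemma 2 and Jensen's inequality give $\ln V\le\sum_c\frac12\mathbf E\kappa_c$. It therefore suffices to show that $\frac12\mathbf E\kappa\le\epsilon+2\tau^2$ for one factor $P$ and any distribution $\pi$ on its entries.

Let $\pi_1,\pi_2$ be the row and column marginals of $\pi$. Rescale $P$ so that $\ell=\ln P$ has $\pi_2$-mean zero in every row and $\pi_1$-mean zero in every column. This leaves $\kappa$ unchanged, and now $\frac12\mathbf E\kappa=\mathbf E_\pi\ell$. Moreover,
$$\ell(x,y)-\ell(x',y)=\mathbf E_{y'\sim\pi_2}\,\kappa((x,y),(x',y'))\le4\tau.$$

Hoeffding's lemma states that a mean-zero variable $X$ taking values in an interval of length $d$ satisfies $\mathbf Ee^X\le e^{d^2/8}$. So every column of $P$ has $\pi_1$-weighted sum at most $e^{2\tau^2}$. Using the weights $\pi_1$, we obtain
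$$e^\epsilon\ge R(P)\ge e^{-2\tau^2}\mathbf E_\pi e^{\ell}\ge\exp(\mathbf E_\pi\ell-2\tau^2).\qquad∎$$

### 4.3 Large Errors: Scalings and Pivots

Call an $r\times r$ nonnegative matrix an **$(r,\lambda)$-staircase** if its entries equal one on the diagonal, are at most one above it, and are at most $e^{-\lambda}$ below it. We say that $P$ *contains* a staircase if one can be obtained by selecting rows and columns of $P$, in any order and possibly with repetition, and rescaling them.

**Proposition 3.** *There is an absolute constant $c_1$ such that, for all integers $n\ge2$, $r\ge1$ and all $\lambda>0$, if*
$$\ln R(P_1\otimes\dots\otimes P_n)>c_1rn^4\ln n+4n\lambda,$$
*then some $P_c$ contains an $(r,\lambda)$-staircase.*

The proof occupies this subsection and the next. Set
$$L=8n\lambda,\qquad A=n+2,\qquad K=160An^2,$$
$$Z=10n^2(24n^2+1)^2K^2,\qquad N=Z^{2nKr}.$$
Since $\ln N=O(rn^4\ln n)$, we may choose $c_1$ so that the hypothesis implies $R(\bigotimes_cP_c)>N^2e^{L/2}$.

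Apply Lemma 2 with $V=N^2e^{L/2}$, and sample $N$ entries independently. The expected sum of $e^{-\kappa/2}$ over all pairs is at most $e^{-L/2}$. So there are positive entries $\omega_1,\dots,\omega_N$ with $\kappa(\omega_i,\omega_j)\ge L$ whenever $i\ne j$.

Let $a^c_{ij}\in[-\infty,\infty)$ be the logarithm of the entry of $P_c$ in the row used by $\omega_i$ and the column used by $\omega_j$. The diagonal values $a^c_{ii}$ are finite.

**Definition 2.** A **scaling** of a nonempty set $J\subseteq[N]$ is a family of reals $p_i^c,q_i^c$ such that
$$b^c_{ij}:=a^c_{ij}-p_i^c-q_j^c\le0\qquad(i,j\in J,\ c\in[n]).$$
The **slack** of $i$ in coordinate $c$ is $s_i^c=-b^c_{ii}$, and its total slack is $\sigma_i=\sum_cs_i^c$. The **height** of the scaling is $S=\max_{i\in J}\sigma_i\geq 0$. An index $i$ is **critical** if $\sigma_i=S$ and, for every $c$, both row $i$ and column $i$ of $b^c$ contain a zero.

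Scalings exist, and every scaling satisfies
$$\sum_c(b^c_{ij}+b^c_{ji})\le-L-\sigma_i-\sigma_j\qquad(i\ne j).\tag{2}$$

The height is our potential. We first show that critical indices can be produced at a cost proportional to its decrease.

**Lemma 3.** *Any scaling of $J$ of height $S^-$ can be replaced by one of height $S\le S^-$ such that:*

1. *each $p_i^c$ and $q_i^c$ changes by at most $A(S^--S)$;*
2. *there are critical indices $z_0,\dots,z_n$, not necessarily distinct, with $b^c_{z_0z_c}=0$ for all $c\in[n]$.*

*Proof.* Among all scalings, minimize $S+d/A$, where $d$ is the sup-norm distance from the given scaling. The feasible set is closed and the objective is continuous and coercive, so a minimizer exists. Comparison with the given scaling proves (1).

Let $J^*$ be the set of critical indices of the minimizer, and suppose that conclusion (2) of the lemma fails. Then every $i\in J^*$ has a coordinate $c(i)$ for which row $i$ of $b^{c(i)}$ has no zero in the columns $J^*$. This holds vacuously if $J^*$ is empty. For small $\delta>0$, change $p$ and $q$ so as to do the following simultaneously:

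- For each $i\in J^*$, add $\delta$ to row $i$ of $b^{c(i)}$.
- For each $j\notin J^*$, subtract $\delta$ from column $j$ of every $b^c$.
- For each $j\notin J^*$ with $\sigma_j=S$, choose one of its $2n$ rows and columns that contains no zero, and add $(n+1)\delta$ to it.

No zero entry becomes positive. Indeed, the third operation touches no zero, and any increase of a zero by the first operation is cancelled by the second. Negative entries remain negative for small $\delta$. So the result is a scaling.

Every total slack equal to $S$ decreases by exactly $\delta$, so for small $\delta$ the height decreases by $\delta$. The distance $d$ increases by at most $(n+1)\delta<A\delta$. This contradicts minimality. ∎

A **pivot** is a triple $(c,x,y)$ with $x,y\in J$ and $b^c_{xy}=0$.

**Lemma 4.** *For the scaling given by Lemma 3, put*
$$\eta=\max\{L/(2n),\ S/(5n^2)\}.$$
*There is a list of at most $5n^2$ pivots such that every $j\in J\setminus\{z_0,\dots,z_n\}$ has a pivot $(c,x,y)$ in the list with*
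$$-b^c_{xj}-b^c_{jy}\ge s^c_j+\eta.\tag{3}$$

*Proof.* For every $k\in\{0,\dots,n\}$ and $c\in[n]$, list one zero in row $z_k$ and one zero in column $z_k$ of $b^c$. Also list the $n$ pivots $(c,z_0,z_c)$. This gives at most $2n^2+3n\le 5n^2$ pivots.

Fix $j$. If some $b^c_{jz_k}$ or $b^c_{z_kj}$ is at most $-s_j^c-\eta$, then the listed zero in that column or row satisfies (3), because all entries are nonpositive.

Otherwise, for every $k$, the $2n$ numbers
$$b^c_{jz_k}+s_j^c,\qquad b^c_{z_kj}+s_j^c\qquad(c\in[n])$$
all exceed $-\eta$. By (2), their sum is at most $-L-(S-\sigma_j)<0$. So each of them is less than $(2n-1)\eta$, and
$$L+S-\sigma_j<2n\eta.$$
In particular $\eta>L/(2n)$, so $S=5n^2\eta$ and $\sigma_j>(5n^2-2n)\eta$. Choose $c$ with $s_j^c>(5n-2)\eta$. Then
$$-b^c_{z_0j}-b^c_{jz_c}>2s_j^c-(4n-2)\eta>s_j^c+\eta,$$
so the pivot $(c,z_0,z_c)$ satisfies (3). ∎

### 4.4 Extracting a Staircase

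*Proof of Proposition 3.*

**Collecting pivots.** Start with $J=[N]$ and any scaling, and call this step zero. Perform $2nKr$ further steps, as follows.

Apply Lemma 3 to the current scaling, and then apply Lemma 4. Give each $j\in J\setminus\{z_0,\dots,z_n\}$ a label with three parts.

- The first part is a listed pivot $(c,x,y)$ satisfying (3).
- The second is the pair $(\alpha,\beta)$ obtained by capping $-b^c_{xj}$ and $-b^c_{jy}$ at $6n^2\eta$ and rounding down to multiples of $\eta/4$. By (3) and $s_j^c\le5n^2\eta$,
$$b^c_{xj}\le-\alpha,\qquad b^c_{jy}\le-\beta,\qquad\alpha,\beta\ge0,\qquad\alpha+\beta\ge s_j^c+\eta/2.\tag{4}$$
- The third records how the scaling has moved. Consider the most recent step whose chosen pivot had coordinate $c$, or step zero if there is none. Let $d$ be the decrease in height since that step. By Lemma 3, the decreases in $p_j^c$ and $q_j^c$ since that step lie in $[-Ad,Ad]$. Divide this interval into $K$ equal parts, and record a part containing each of the two decreases.

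Let $J'$ be the set of indices with the most common label. The pivot in that label is the *chosen pivot* of the step. Restrict the scaling to $J'$, which cannot increase its height, and continue with $J'$ in place of $J$.

There are at most $Z/2$ labels, so $|J'|\ge|J|/Z$ whenever $|J|\ge2(n+1)$. By the choice of $N$, all steps can be performed, and the last set is nonempty.

Some coordinate occurs in at least $2Kr$ chosen pivots. Fix this coordinate and drop it from the notation. Number its first $2Kr$ steps $1,\dots,2Kr$, keeping step zero as before. For step $t$, write:

- $J_t\supseteq J_t'$ for its two sets, and $(x_t,y_t)$ for its pivot;
- $p^t,q^t,s^t$ for its scaling and slacks in the fixed coordinate;
- $S_t,\eta_t,\alpha_t,\beta_t$ for its other parameters.

Put $d_t=S_{t-1}-S_t\ge0$. Let $\xi_t,\zeta_t\in[-Ad_t,Ad_t]$ be the left endpoints of the two recorded intervals. Thus
$$|p_i^{t-1}-p_i^t|\le Ad_t\quad(i\in J_t),\qquad \xi_t\le p_i^{t-1}-p_i^t\le\xi_t+2Ad_t/K\quad(i\in J_t'),\tag{5}$$
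and the same holds for $q$ with $\zeta_t$.

**Selecting steps with little movement.** Divide the steps into $2r$ consecutive blocks of length $K$. From each block, *select* a step with the smallest $d_t$. Put $E_h=2Ad_h$ if $h$ is selected, and $E_h=2Ad_h/K$ otherwise.

Let $t$ be selected. The values $d_h$ for $h>t$ sum to at most $S_t$, and those for selected $h>t$ sum to at most $S_t/K$. Hence
$$\sum_{h>t}E_h\le4AS_t/K\le\eta_t/8.\tag{6}$$

Define
$$F_t=\sum_{h=1}^t(\xi_h+E_h),\qquad G_t=\sum_{h=1}^t(\zeta_h+E_h),\qquad H_t=F_t+G_t.$$
From now on, $t<t'$ denote selected steps. An index $i\in J_{t'}$ belongs to $J_h'$ for every $h<t'$. Use the second part of (5) for $t<h<t'$, and the first part for $h=t'$. This gives
$$p_i^t-p_i^{t'}\le F_{t'}-F_t,\qquad q_i^t-q_i^{t'}\le G_{t'}-G_t\qquad(i\in J_{t'}).\tag{7}$$

Next, take any $i\in J_{t'}'$. Its slack is $p_i+q_i-a_{ii}$, so (5) and (4) give
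$$\sum_{t<h\le t'}(\xi_h+\zeta_h)\le s_i^t-s_i^{t'}\le s_i^t\le\alpha_t+\beta_t-\eta_t/2.$$
Combining this with (6) and $\eta_t\ge L/(2n)=4\lambda$, we get
$$H_{t'}-H_t\le\alpha_t+\beta_t-\lambda.$$
By (4), the larger of $\alpha_t,\beta_t$ is at least $\eta_t/4\ge\lambda$. Subtract $\lambda$ from it, leave the other unchanged, and call the results $\alpha_t',\beta_t'$. Both are nonnegative, and
$$H_{t'}\le H_t+\alpha_t'+\beta_t'.\tag{8}$$

**Finding one scaling for all selected pivots.** For selected steps $h,k$, put
$$M_{hk}=a_{x_hy_k}-p^h_{x_h}-q^k_{y_k}.$$
The diagonal of $M$ is zero. Since $x_{t'},y_{t'}\in J_{t'}\subseteq J_t'$, inequalities (4) and (7) yield
$$M_{tt'}\le-\alpha_t+G_{t'}-G_t,\qquad M_{t't}\le-\beta_t+F_{t'}-F_t.\tag{9}$$

Add a common constant to all $F_t$ so that every $H_t$ is positive. This does not affect (8) or (9). We now choose reals $\phi_t$ so that the intervals $I_t=[\phi_t-G_t,\ \phi_t+F_t]$, of lengths $H_t$, satisfy
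$$I_{t'}\subseteq[\phi_t-G_t-\alpha_t',\ \phi_t+F_t+\beta_t']\qquad(t<t').\tag{10}$$

Place the intervals from last to first, maintaining that one placed interval $I$ contains all the others. The last interval is placed arbitrarily. If $H_t\ge|I|$, place $I_t$ so that it contains $I$. Otherwise, (8) allows us to place $I_t$ inside $I$, with a gap of at most $\alpha_t'$ on the left and at most $\beta_t'$ on the right. Both cases preserve the invariant and give (10).

Put $M'_{hk}=M_{hk}+\phi_h-\phi_k$. By (9) and (10),
$$M'_{tt'}\le\alpha_t'-\alpha_t,\qquad M'_{t't}\le\beta_t'-\beta_t.$$
For each $t$, one of these bounds is zero and the other is $-\lambda$. At least $r$ of the $2r$ selected steps agree on which is which. Restrict to $r$ such steps, reverse their order if necessary, and exponentiate. The result is an $(r,\lambda)$-staircase contained in the fixed factor. ∎

### 4.5 Concluding the Proof of Theorem 2

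**Part (1).** The function $\tau$ is convex, with $\tau(0)=0$ and $\tau(1/2)<0.78$. So $2\tau(\epsilon)^2\le5\epsilon^2$ for $\epsilon\le1/2$. The upper bound follows from Proposition 2 and equation (1).

The equation defining $D$ in Proposition 1 can be written as
$$D=2\epsilon+2\ln\frac{\sinh(D/2)}{D/2}.$$
Thus $D/2\ge\epsilon$, and so
$$D\ge2\epsilon+2\ln(1+\epsilon^2/6)\ge2\epsilon+2\epsilon^2/7.$$
Since $\lfloor n/2\rfloor\ge n/3$ and $2/21>1/11$, Proposition 1 gives the lower bound.

**Part (2).** We have $e^\epsilon=D+D/(e^D-1)\le D+1$, so Proposition 1 again gives the lower bound.

For the upper bound, put $r=\lfloor3e^\epsilon\rfloor+1$ and $\lambda=r\ln2$. Give row $i$ of an $(r,\lambda)$-staircase weight $2^i$. Column $i$ then has weighted sum at most $2^{i+1}+2\le3\cdot2^i$. So the staircase has $R\ge r/3>e^\epsilon$.

If $\mathrm{err}_1(\mathcal C)\le\epsilon$, no posterior matrix can contain such a staircase. Proposition 3 and equation (1) therefore give
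$$\mathrm{err}_n(\mathcal C)\le c_1rn^4\ln n+4nr\ln2=O(e^\epsilon n^4\ln n).$$
For $\epsilon\ge1/2$, we have $e^\epsilon\le3(e^\epsilon-1)$, which gives the stated bound. For smaller $\epsilon$, the stated bound follows from part (1). ∎

## A Additive Utilities and Predictive Parity

Let $\mathrm{err}_n^+$ be the error in Definition 1 when utilities are restricted to the form $\sum_iu_i(y_i,a)$ with $u_i\ge0$. The action set remains arbitrary, so it can encode quotas and budgets. Put
$$\gamma=\max\ln\frac{P_o(x,y)}{P_o(x',y)},$$
where the maximum ranges over outcomes $o$, rows $x,x'$ of $P_o$, and classes $y$ with $P_o(x,y)>0$. When every group can receive every outcome, $\gamma$ is the predictive parity error of [MP].

**Theorem 3.** *For every classifier and every $n\ge1$,*
$$\ln\frac n{1+(n-1)e^{-\gamma}}\le\mathrm{err}_n^+(\mathcal C)\le\gamma.$$
*In particular, $\mathrm{err}_n^+(\mathcal C)\to\gamma$.*

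*Proof.* Fix outcomes $o_1,\dots,o_n$. Expected additive utilities are the quantities $U_x(a)$ of Section 3 for the matrix
$$Q\bigl((x_1,\dots,x_n),(i,y)\bigr)=P_{o_i}(x_i,y).$$
By Lemma 1, $\mathrm{err}_n^+$ is the maximum of $\ln R(Q)$ over lists of outcomes.

Within a column of $Q$, entries differ by at most a factor $e^\gamma$. For weights summing to one, this gives $\nu_x\le e^\gamma w_x$, and hence $R(Q)\le e^\gamma$.

Conversely, let $o,x,x',y$ attain $\gamma$, and give every individual the outcome $o$. For each $i$, keep the column $(i,y)$ and the row in which individual $i$ has group $x$ and all others have group $x'$. After rescaling, this $n\times n$ matrix has ones on the diagonal and $e^{-\gamma}$ elsewhere. Uniform weights give the lower bound. ∎

The decision problem in this lower bound is to choose one of $n$ equally scored applicants, with utility one if the chosen applicant has class $y$.
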